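\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\PZ}{\mathcal{P}(\mathcal{Z})}
\newcommand{\PZbar}{\bar{\mathcal{P}}(\mathcal{Z})}
\newcommand{\DB}{D_{\textnormal{B}}}
\newcommand{\DKL}{D_{\textnormal{KL}}}
\newcommand{\DJS}{D_{\textnormal{JS}}}
\newcommand{\VKL}{V_{\textnormal{KL}}}
\newcommand{\Qchi}{\mathsf{Q}_{\chi^2_{k-1}}}

\begin{document}

\title{Second-Order Asymptotics of Two-Sample Tests\\ by a Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A divergence test declares that two samples come from the same distribution when the divergence between their empirical distributions is small. Harsha, Ravi, and Koch obtained the first two terms of the type-II error exponent of such tests for invariant divergences and a fixed type-I error. This paper gives a short proof of their expansion. When both samples are tilted to the normalized geometric mean of the two distributions, the first-order term factors out exactly, and the remaining log-likelihood ratio is linear in the difference of the empirical distributions. The Cauchy--Schwarz inequality then gives the second-order term, and the central limit theorem shows that it is tight. In addition, it is shown that a property of the acceptance region, which the original proof uses but which does not follow from its stated hypotheses, is necessary and sufficient for the expansion to hold at all alternatives.
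\end{abstract}

\section{Introduction}
Let $X^n$ and $Y^n$ be independent samples, each consisting of $n$ independent and identically distributed (i.i.d.) letters from an alphabet of size $k$, with unknown distributions $P_1$ and $P_2$. A two-sample test must choose between
\begin{equation*}
H_0\colon P_1=P_2 \quad\text{and}\quad H_1\colon P_1\neq P_2.
\end{equation*}
Many tests do so by thresholding a divergence between the empirical distributions. Gutman's test \cite{Gut89} uses the Jensen--Shannon (JS) divergence, and kernel tests use the maximum mean discrepancy \cite{Gretton12}.

Suppose that the type-I error may not exceed $\epsilon\in(0,1)$. Zhu \emph{et al.} \cite{Zhu21} proved that the best exponent of the type-II error is then twice the Bhattacharyya distance. Grootveld, Chen, and Gandikota \cite{GCG26} attained this exponent with the Kullback--Leibler (KL) divergence and proved a strong converse, and Ramdas \cite{Ramdas26} attained it with a test based on betting. The correction of order $1/\sqrt n$ was found by Harsha, Ravi, and Koch \cite[Th.~2]{HRK26} for the class of invariant divergences, following their work on the one-sample problem \cite{HRK25}. Their proof, the only one known to us, uses the method of types. It expands the KL divergence around a moving center, compares divergence balls with ellipsoids, solves a constrained minimization, shows that the optimal centers converge, and rounds the optimizer to a pair of types.

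We give a proof that needs none of these steps. It rests on the exact identity \eqref{eq:tilt} below, in which the likelihood ratio depends on the samples only through the \emph{difference} of their empirical distributions. This difference is precisely what the test constrains, so it only remains to maximize a linear function over a ball.

The ingredients are classical. Tilting followed by a normal approximation goes back to Cram\'er and was used by Bahadur and Rao \cite{BR60} and Strassen \cite{Strassen62}. Tilting to a geometric mixture is familiar from Chernoff's bound \cite{Chernoff52}. In two-sample testing, the alternative has been compared with a common distribution for both samples to prove first-order converses; see \cite[Th.~6]{GCG26} and \cite[App.~E.2]{Ramdas26}. Our contribution is the observation that this change of measure gives both halves of the second-order expansion directly.

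One hypothesis has to be made explicit. The proof in \cite{HRK26} uses that accepted pairs of empirical distributions are uniformly close to each other. This is true for the usual divergences, but not for every divergence admitted by the definition in \cite{HRK26}. We prove the expansion under a weaker form of this property, and we show that the expansion is false whenever the weaker form fails. Hence, the proof covers every divergence for which \cite[Th.~2]{HRK26} is true.

Sections~\ref{sec:setting} and~\ref{sec:tests} fix the setting and define the tests. Section~\ref{sec:main} contains the theorem and its complete proof. Section~\ref{sec:noninv} explains what the proof gives without invariance. The appendices, on which the proof does not depend, show that the hypotheses are needed.

\section{Problem Formulation}
\label{sec:setting}
Let $\mathcal{Z}=\{1,\ldots,k\}$ with $k\geq2$. We write $\PZbar$ for the set of distributions on $\mathcal Z$ and $\PZ$ for those with no zero entry. A test $\mathsf T_n$ that accepts $H_0$ on $\mathcal A\subseteq\mathcal Z^n\times\mathcal Z^n$ has the type-I and type-II errors
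\begin{equation}
\alpha_n(\mathsf T_n)\triangleq (P^n\times P^n)(\mathcal A^c),\quad
\beta_n(\mathsf T_n)\triangleq (P_1^n\times P_2^n)(\mathcal A).
\end{equation}
The null distribution $P$ and the alternative $P_1\neq P_2$ are arbitrary but fixed. As in \cite[Sec.~IV and App.~C]{HRK26}, all three lie in $\PZ$.

The Bhattacharyya distance and the normalized geometric mean of $P_1$ and $P_2$ are
\begin{IEEEeqnarray}{rCl}
\DB=\DB(P_1,P_2)&\triangleq&-\ln\sum_{i=1}^k\sqrt{P_{1i}P_{2i}}\\
P_i^*&\triangleq&e^{\DB}\sqrt{P_{1i}P_{2i}}.\label{eq:Pstar}
\end{IEEEeqnarray}
We denote by $\VKL(P^*\|P_j)$ the variance of $\ln(P^*/P_j)$ under $P^*$. Finally, $\Qchi$ is the tail function of the chi-square distribution with $k-1$ degrees of freedom, and
\begin{equation}
q\triangleq\Qchi^{-1}(\epsilon)>0.
\end{equation}

\subsection{Notation and Standard Facts}
Let $\mathcal L\triangleq\{v\in\mathbb R^k\colon\sum_iv_i=0\}$. We write $\langle\cdot,\cdot\rangle$ for the dot product and, for $R\in\PZ$,
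\begin{equation}
\|v\|_R^2\triangleq\sum_{i=1}^k\frac{v_i^2}{R_i}.
\end{equation}
A boldface letter, such as $\mathbf v$, stands for the first $k-1$ entries of the corresponding vector.

Besides the central limit theorem and Slutsky's lemma, the proof uses two probabilistic facts. By the portmanteau theorem \cite[Ch.~2]{vdV98}, if $\xi_n\to\xi$ in distribution and $\mathcal O$ is open, then $\varliminf_n\Pr(\xi_n\in\mathcal O)\geq\Pr(\xi\in\mathcal O)$. By Hoeffding's inequality \cite{Hoeffding63}, the average of $n$ i.i.d.\ Bernoulli variables differs from its mean by more than $\delta$ with probability at most $2e^{-2n\delta^2}$.

\section{Divergence-Based Tests}
\label{sec:tests}

\subsection{Divergences}
The following are Definitions~1 and~2 of \cite{HRK26} in our notation.

\begin{definition}\label{def:div}
A \emph{divergence} is a smooth function $D\colon\PZ\times\PZ\to[0,\infty)$ such that, for every $R\in\PZ$:
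\begin{enumerate}
\item $D(S\|R)$ vanishes exactly when $S=R$;
\item the matrix $\bm A_{D,R}\triangleq\frac12\nabla^2_{\mathbf S}D(S\|R)\big|_{S=R}$ is positive definite;
\item $\varliminf_nD(S_n\|R)>0$ whenever $S_n$ tends to a boundary point of $\PZ$.
\end{enumerate}
\end{definition}

\begin{definition}\label{def:inv}
A divergence is \emph{invariant} if there is a constant $\eta>0$ such that $\mathbf v^\top\bm A_{D,R}\mathbf v=\eta\|v\|_R^2$ for all $R\in\PZ$ and $v\in\mathcal L$.
\end{definition}

An empirical distribution may have zero entries, so a test also needs values of $D$ on the boundary. We allow any values in $[0,\infty]$ there.

\subsection{Divergence Tests}
Let $P_{X^n}$ and $P_{Y^n}$ be the types (empirical distributions) of the samples. For $r>0$, the test $\mathsf T_n^D(r)$ accepts $H_0$ exactly when $D(P_{X^n}\|P_{Y^n})<r$.

As $r$ varies, these tests have finitely many acceptance regions, which are nested. Let $\mathcal A_n$ be the smallest one whose type-I error is at most $\epsilon$. (Step~1 below shows that there is one for all large $n$.) This region minimizes the type-II error for all alternatives at once. Its \emph{width} is
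\begin{equation}
\Delta_n\triangleq\max_{(x^n,y^n)\in\mathcal A_n}\|P_{x^n}-P_{y^n}\|_1 .
\end{equation}

\section{Asymptotics for Invariant Divergences}
\label{sec:main}

\begin{theorem}[{cf.\ \cite[Th.~2]{HRK26}}]\label{thm:main}
Let $D$ be an invariant divergence, $P\in\PZ$, and $0<\epsilon<1$. If $\Delta_n\to0$, then, for all distinct $P_1,P_2\in\PZ$,
\begin{IEEEeqnarray}{l}
\sup_{r\colon\alpha_n(\mathsf T_n^D(r))\leq\epsilon}-\frac{\ln\beta_n(\mathsf T_n^D(r))}{n}=2\DB(P_1,P_2)\nonumber\\
\quad{}-\sqrt{\frac{\VKL(P^*\|P_1)+\VKL(P^*\|P_2)}{n}}\,\sqrt q+o\biggl(\frac1{\sqrt n}\biggr).\IEEEeqnarraynumspace\label{eq:main}
\end{IEEEeqnarray}
The inequality ``$\leq$'' holds without any condition on $\Delta_n$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sub:proof}.
\end{IEEEproof}

The condition $\Delta_n\to0$ is automatic if $D$ is lower semicontinuous on $\PZbar\times\PZbar$ and vanishes only on the diagonal. Indeed, by compactness, $D$ is then bounded away from zero on $\{\|S-T\|_1\geq\delta\}$ for each $\delta>0$, whereas $D=O(1/n)$ on $\mathcal A_n$ by \eqref{eq:sandwich} below. With their usual boundary values, the R\'enyi divergences and the smooth $f$-divergences with $f''(1)>0$ have these two properties \cite{vEH14}, \cite[Ch.~7]{PW25}. In particular, Theorem~\ref{thm:main} applies to the KL divergence and to Gutman's test.

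The statement of \cite[Th.~2]{HRK26} does not mention $\Delta_n$, but its proof \cite[App.~C]{HRK26} relies on the stronger property $\Delta_n=O(1/\sqrt n)$. The next result shows that our condition can be neither weakened nor omitted.

\begin{proposition}\label{prop:nec}
Fix $P\in\PZ$ and $0<\epsilon<1$.
\begin{enumerate}
\item If $D$ is invariant and $\Delta_n\not\to0$, then \eqref{eq:main} fails, already in its first-order term, for some distinct $P_1,P_2\in\PZ$.
\item For $k=2$, there is an invariant divergence for which $\Delta_n\not\to0$, whatever its boundary values.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:nec}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sub:proof}
Normalize the difference of the types and the test statistic as
\begin{equation}
W_n\triangleq\sqrt{\frac n2}\,(P_{X^n}-P_{Y^n}),\quad
U_n\triangleq\frac{n}{2\eta}D(P_{X^n}\|P_{Y^n}).
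\end{equation}
We start with the classical argument behind Pearson's chi-square test; see also \cite[Lemma~1]{HRK26}.

\begin{lemma}\label{lem:local}
Let $R\in\PZ$. As $(S,T)\to(R,R)$,
\begin{equation}
D(S\|T)=(\eta+o(1))\,\|S-T\|_R^2.\label{eq:local}
\end{equation}
If both samples are drawn from $R$, then $(W_n,U_n)$ converges in distribution to $(G,\|G\|_R^2)$, where $G$ is a Gaussian vector with support $\mathcal L$ and $\|G\|_R^2\sim\chi^2_{k-1}$.
\end{lemma}
\begin{IEEEproof}
The function $D(\cdot\|T)$ attains its minimum $0$ at $T$, so its gradient vanishes there. By Taylor's theorem, $D(S\|T)=(\mathbf S-\mathbf T)^\top\bm B(\mathbf S-\mathbf T)$, where $\bm B$ is half the Hessian of $D(\cdot\|T)$ at a point between $S$ and $T$. By smoothness, $\bm B$ tends to the positive-definite matrix $\bm A_{D,R}$. This proves \eqref{eq:local}.

By the central limit theorem, $W_n$ converges in distribution to a centered Gaussian vector $G$ with covariance $\operatorname{diag}(R)-RR^\top$. The covariance of $(G_i/\sqrt{R_i})_i$ is the orthogonal projection onto the hyperplane perpendicular to $(\sqrt{R_i})_i$. Hence $G$ has support $\mathcal L$ and $\|G\|_R^2\sim\chi^2_{k-1}$. Both types tend to $R$ in probability, so \eqref{eq:local} gives $U_n-\|W_n\|_R^2\to0$ in probability. Slutsky's lemma yields the joint convergence.
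\end{IEEEproof}

\medskip
\emph{Step 1: The acceptance region.}
By Lemma~\ref{lem:local} with $R=P$, the type-I error of the region $\{U_n<c\}$ tends to $\Qchi(c)$. This limit is above $\epsilon$ for $c<q$ and below $\epsilon$ for $c>q$. Thus, for any $0<a<q<b$ and all large $n$,
\begin{equation}
\{U_n<a\}\subseteq\mathcal A_n\subseteq\{U_n<b\}.\label{eq:sandwich}
\end{equation}

\emph{Step 2: Change of measure.}
Let $h_i\triangleq\frac12\ln(P_{1i}/P_{2i})$. By \eqref{eq:Pstar},
\begin{equation}
P_{1i}=P_i^*e^{-\DB+h_i},\qquad P_{2i}=P_i^*e^{-\DB-h_i}.\label{eq:letter}
\end{equation}
Let $\mathbb P^*$ and $\mathbb E^*$ denote probability and expectation when both samples are drawn from $P^*$. Multiply \eqref{eq:letter} over the $2n$ letters and note that
\begin{equation}
\sum_{j=1}^n(h_{X_j}-h_{Y_j})=n\langle h,P_{X^n}-P_{Y^n}\rangle=\sqrt{2n}\,\langle h,W_n\rangle.\label{eq:exponent}
\end{equation}
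This shows that the type-II error $\beta_n$ of $\mathcal A_n$ is exactly
\begin{equation}
\beta_n=e^{-2n\DB}M_n,\quad M_n\triangleq\mathbb E^*\Bigl[e^{\sqrt{2n}\langle h,W_n\rangle}\mathbf 1_{\mathcal A_n}\Bigr].\label{eq:tilt}
\end{equation}

Let $m$ and $\sigma^2$ be the mean and variance of $h$ under $P^*$. Since $P_1\neq P_2$, we have $\sigma>0$. By \eqref{eq:letter}, both variances in \eqref{eq:main} equal $\sigma^2$. Therefore, \eqref{eq:main} is equivalent to
\begin{equation}
\lim_{n\to\infty}\frac{\ln M_n}{\sqrt{2n}}=\sigma\sqrt q.\label{eq:goal}
\end{equation}
For $v\in\mathcal L$, the Cauchy--Schwarz inequality gives
\begin{equation}
\langle h,v\rangle=\sum_{i=1}^k(h_i-m)v_i\leq\sigma\|v\|_{P^*}.\label{eq:CS}
\end{equation}
Equality holds at the vector $v^*\in\mathcal L$ with entries $v_i^*=P_i^*(h_i-m)/\sigma$, which has $\|v^*\|_{P^*}=1$.

\medskip
\emph{Step 3: Lower bound on $\beta_n$.}
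Fix $t>0$ and $a$ with $t^2<a<q$. By \eqref{eq:sandwich}, for all large $n$,
\begin{equation}
M_n\geq e^{\sigma t\sqrt{2n}}\;\mathbb P^*\bigl(U_n<a,\ \langle h,W_n\rangle>\sigma t\bigr).\label{eq:lower}
\end{equation}
By Lemma~\ref{lem:local} with $R=P^*$ and the portmanteau theorem, the limit inferior of this probability is at least $\Pr(G\in\mathcal O)$, where
\begin{equation*}
\mathcal O\triangleq\{v\in\mathcal L\colon\|v\|^2_{P^*}<a,\ \langle h,v\rangle>\sigma t\}.
\end{equation*}
This set is open in $\mathcal L$ and contains $sv^*$ for $t<s<\sqrt a$, so $\Pr(G\in\mathcal O)>0$. Hence $\varliminf_n(\ln M_n)/\sqrt{2n}\geq\sigma t$. Letting $t\uparrow\sqrt q$ proves ``$\leq$'' in \eqref{eq:main}.

\medskip
\emph{Step 4: Upper bound on $\beta_n$.}
Fix $t>0$ and $b$ with $q<b<t^2$. Let $\mathcal E_n$ be the event that both types are within $\delta$ of $P^*$ in every coordinate. By \eqref{eq:local}, we can choose $\delta>0$, independently of $n$, so that $\|W_n\|_{P^*}^2\leq(t^2/b)\,U_n$ on $\mathcal E_n$.

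For large $n$, \eqref{eq:sandwich} then gives $\|W_n\|_{P^*}\leq t$ on $\mathcal A_n\cap\mathcal E_n$, and so $\langle h,W_n\rangle\leq\sigma t$ there by \eqref{eq:CS}. On the rest of $\mathcal A_n$, the exponent \eqref{eq:exponent} is at most $n\|h\|_\infty\Delta_n$, while Hoeffding's inequality, applied to the $2k$ coordinates, gives $\mathbb P^*(\mathcal E_n^c)\leq4ke^{-2n\delta^2}$. Consequently,
\begin{equation}
M_n\leq e^{\sigma t\sqrt{2n}}+4k\,e^{-n(2\delta^2-\|h\|_\infty\Delta_n)}.
\end{equation}
The last term vanishes because $\Delta_n\to0$. Hence $\varlimsup_n(\ln M_n)/\sqrt{2n}\leq\sigma t$. Letting $t\downarrow\sqrt q$ completes the proof of \eqref{eq:goal} and of the theorem.\hfill$\blacksquare$

\begin{remark}
The right-hand side of \eqref{eq:main} does not depend on the null distribution $P$. Nevertheless, it matters that $P$ is held fixed as $n\to\infty$. If $\alpha_n$ is replaced by its supremum over all $P\in\PZ$, then \eqref{eq:main} can fail even for Gutman's test; see Appendix~\ref{app:sup}.
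\end{remark}

\section{Asymptotics for Non-Invariant Divergences}
\label{sec:noninv}
Invariance served only to identify the constants $q$ and $\sigma$. For an arbitrary divergence, set $\eta=1$ and redefine $\|v\|_R^2\triangleq\mathbf v^\top\bm A_{D,R}\mathbf v$ on $\mathcal L$. Lemma~\ref{lem:local} remains valid with the same $G$, except that $\|G\|_R^2$ need not be chi-square distributed. Being a positive-definite quadratic form in a nondegenerate Gaussian vector, it still has a continuous and strictly decreasing tail function on $[0,\infty)$. Let $q_{D,P}$ be the point at which this function equals $\epsilon$ for $R=P$.

Next, let $g_i\triangleq h_i-h_k$ and $\sigma_D^2\triangleq\mathbf g^\top\bm A_{D,P^*}^{-1}\mathbf g$. Then \eqref{eq:CS} becomes $\langle h,v\rangle=\mathbf g^\top\mathbf v\leq\sigma_D\|v\|_{P^*}$, with equality at the unit vector $\mathbf v^*=\bm A_{D,P^*}^{-1}\mathbf g/\sigma_D$. The identity \eqref{eq:tilt} is unchanged, and Steps~1, 3, and~4 apply with $(q_{D,P},\sigma_D)$ in place of $(q,\sigma)$. Thus, if $\Delta_n\to0$,
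\begin{equation}
-\frac{\ln\beta_n}{n}=2\DB(P_1,P_2)-\sigma_D\sqrt{\frac{2q_{D,P}}{n}}+o\biggl(\frac1{\sqrt n}\biggr).
\end{equation}
This is the two-sample counterpart of the main result of \cite{HRK25}. Here the optimal threshold depends on $P$ to leading order, so the formula does not resolve the difficulty, raised in \cite[Sec.~VI]{HRK26}, of choosing the threshold when $P$ is unknown.

\appendices

\section{Proof of Proposition~\ref{prop:nec}}
\label{app:nec}
\emph{Part 1.} By compactness, along a subsequence there are pairs of types $(S_n,T_n)$ that are accepted by $\mathcal A_n$ and converge to a pair $(S,T)$ with $S\neq T$. For $0<\theta<1$, define the distinct, strictly positive distributions
\begin{equation*}
P_{1i}=(1-\theta)S_i+\frac\theta k,\qquad P_{2i}=(1-\theta)T_i+\frac\theta k .
\end{equation*}
The region $\mathcal A_n$ does not depend on this choice. A sample from $P_1$ has type $S_n$ with probability at least $(n+1)^{-k}e^{-n\DKL(S_n\|P_1)}$ \cite[Th.~11.1.4]{CT06}, and likewise for $P_2$ and $T_n$. Therefore,
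\begin{IEEEeqnarray}{rCl}
\varliminf_{n\to\infty}-\frac{\ln\beta_n}{n}&\leq&\DKL(S\|P_1)+\DKL(T\|P_2)\nonumber\\
&\leq&-2\ln(1-\theta).
\end{IEEEeqnarray}
As $\theta\downarrow0$, this bound tends to $0$, whereas $\DB(P_1,P_2)$ tends to $\DB(S,T)\in(0,\infty]$. So \eqref{eq:main} fails for small $\theta$.

\emph{Part 2.} Define
\begin{equation}
D(S\|T)\triangleq\|S-T\|_T^2\,\exp\bigl(-\|S-T\|_T^2\bigr).
\end{equation}
This function is smooth, vanishes only for $S=T$, and agrees with $\|S-T\|_T^2$ to second order at $S=T$. For fixed $T$, it has a positive limit at every boundary point. It is thus an invariant divergence with $\eta=1$.

Now take $k=2$ and the strictly positive types $S_n=(1-\frac1n,\frac1n)$ and $T_n=(\frac1n,1-\frac1n)$. Then $\|S_n-T_n\|_{T_n}^2=(n-2)^2/(n-1)$, so $nD(S_n\|T_n)\to0$. By \eqref{eq:sandwich}, whose proof did not involve $\Delta_n$, this pair is accepted for all large $n$. Hence $\Delta_n\to2$.

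For instance, if $P_1=(0.9,0.1)$ and $P_2=(0.1,0.9)$, then $\beta_n\geq(0.1\cdot0.9^{n-1})^2$ for large $n$. The exponent is therefore at most $-2\ln0.9$, which is smaller than $2\DB=-2\ln0.6$.

\section{The Worst-Case Type-I Error}
\label{app:sup}
Let $k=2$ and $D=\DJS$, so that $\eta=1/8$. Take $\epsilon=\mathsf Q_{\chi_1^2}(1)\approx0.32$, so that $q=1$. Writing $S$ and $T$ for the two types, we have
\begin{equation*}
U_n=2n\sum_{i=1}^2\Bigl(S_i\ln\frac{2S_i}{S_i+T_i}+T_i\ln\frac{2T_i}{S_i+T_i}\Bigr),
\end{equation*}
and each summand is nonnegative by the log-sum inequality. Choose $P=(p,1-p)$ with $(1-p)^n=1/2$. With probability $1/2>\epsilon$, the letter $1$ occurs in exactly one of the two samples, and the first summand then gives $U_n\geq2\ln2$.

Hence, every threshold that has type-I error at most $\epsilon$ for all $P$ accepts on $\{U_n<2\ln2\}$. The argument of Step~3 then applies with $a=2\ln2$ and any $t\in(1,\sqrt a)$. It gives $\varliminf_n(\ln M_n)/\sqrt{2n}>\sigma\sqrt q$, so \eqref{eq:goal} fails under the worst-case constraint.

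\begin{thebibliography}{99}

\bibitem{Gut89}
M.~Gutman, ``Asymptotically optimal classification for multiple tests with empirically observed statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~2, pp.~401--408, Mar. 1989.

\bibitem{Gretton12}
A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf, and A.~Smola, ``A kernel two-sample test,'' \emph{J. Mach. Learn. Res.}, vol.~13, pp.~723--773, 2012.

\bibitem{Zhu21}
S.~Zhu, B.~Chen, Z.~Chen, and P.~Yang, ``Asymptotically optimal one- and two-sample testing with kernels,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~4, pp.~2074--2092, Apr. 2021.

\bibitem{GCG26}
A.~Grootveld, B.~Chen, and V.~Gandikota, ``Asymptotically optimal tests for one- and two-sample problems,'' arXiv:2601.11727, Jan. 2026.

\bibitem{Ramdas26}
A.~Ramdas, ``Log-optimal two-sample testing by betting,'' arXiv:2611.19062, Nov. 2026.

\bibitem{HRK26}
K.~V. Harsha, J.~Ravi, and T.~Koch, ``Second-order asymptotics of two-sample tests,'' arXiv:2601.09196, Jan. 2026.

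\bibitem{HRK25}
K.~V. Harsha, J.~Ravi, and T.~Koch, ``On the second-order asymptotics of the Hoeffding test and other divergence tests,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, no.~10, pp.~7459--7483, Oct. 2025.

\bibitem{BR60}
R.~R. Bahadur and R.~Ranga Rao, ``On deviations of the sample mean,'' \emph{Ann. Math. Stat.}, vol.~31, no.~4, pp.~1015--1027, 1960.

\bibitem{Strassen62}
V.~Strassen, ``Asymptotische Absch\"atzungen in Shannons Informationstheorie,'' in \emph{Trans. 3rd Prague Conf. Inf. Theory}, 1962, pp.~689--723.

\bibitem{Chernoff52}
H.~Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Ann. Math. Stat.}, vol.~23, no.~4, pp.~493--507, 1952.

\bibitem{vdV98}
A.~W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{Hoeffding63}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

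\bibitem{vEH14}
T.~van Erven and P.~Harremo\"es, ``R\'enyi divergence and Kullback--Leibler divergence,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~7, pp.~3797--3820, Jul. 2014.

\bibitem{PW25}
Y.~Polyanskiy and Y.~Wu, \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.

\bibitem{CT06}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley-Interscience, 2006.

\end{thebibliography}

\end{document}
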